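# OPTIMAL CONTROL OF THE PERIODIC THREE-DIMENSIONAL NAVIER-STOKES EQUATIONS BECOMES CONVEX AS THE VISCOSITY VANISHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic velocity tracking problem is considered for the instationary Navier-Stokes equations on the three-dimensional torus, with a smooth initial velocity and unconstrained distributed controls in $L^2$. As the viscosity tends to zero, the optimal values converge to that of an explicit convex problem, and minimizing families accumulate at its solutions. The limit value is given exactly by Lagrange duality, once the energy inequality receives a multiplier. Strongly convergent controls that are optimal in $L^2$-neighborhoods of fixed radius are asymptotically globally optimal. At a smooth stationary point of the inviscid problem, a pointwise second-order condition is both necessary and sufficient for asymptotic local optimality. No smallness of the data is assumed.

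**Key words.** Optimal control, Navier-Stokes equations, vanishing viscosity, relaxation, duality, second-order optimality conditions

**AMS subject classifications.** Primary 49J45, 49K20, Secondary 35Q30, 76D55

**1. Introduction.** In this paper, we determine what becomes of the velocity tracking problem, and of its second-order theory, when the viscosity $\nu$ tends to zero. For fixed $\nu$, Tröltzsch and Wachsmuth [19] proved that coercivity of the Lagrange function along linearized solutions yields optimality in an $L^2$-neighborhood of a reference control; see also Hinze and Kunisch [14]. Their argument exploits that the Lagrange function is quadratic. In the instationary case it is confined to two dimensions, its constants degenerate as $\nu\to0$, and it says nothing about global optimality. In three dimensions, Casas and Chrysafinos [7] derived second-order conditions after changing the objective so as to enforce strong solutions.

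We keep the instationary objective of [19], work in three dimensions, and admit all Leray-Hopf solutions as states. Since everything is quadratic, the momentum equation, the energy inequality, and the objective can be written in terms of first and second moments of state and control. Forgetting that the moments belong to an actual flow leaves a convex problem. Our main result, Theorem 5.3, is that nothing is lost in this way as $\nu\to0$. Every feasible point of the convex problem is approached by smooth Navier-Stokes flows with the given initial velocity and with asymptotically no greater cost.

This has three consequences for optimality conditions. First, a convergent family of local solutions is asymptotically globally optimal if its radius of optimality stays positive (Theorem 6.1). Second, the limit of the optimal values can be certified to any accuracy by multipliers satisfying a pointwise $3\times3$ matrix inequality (Theorem 6.2). Third, at a smooth inviscid stationary point there is no gap between necessary and sufficient conditions. Asymptotic local optimality, asymptotic global optimality, and the existence of a nonnegative solution of one scalar differential equation are equivalent (Theorem 6.3). An explicit example shows that the classical coercivity condition for the Euler equations does not suffice, and that optimality can force a loss of energy that persists as $\nu\to0$.

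Reynolds stresses as a description of inviscid limits go back to DiPerna and Majda [11]. Building on De Lellis and Székelyhidi [10], Székelyhidi and Wiedemann [18] generated such limits by weak Euler solutions. Buckmaster and Vicol [6] obtained Hölder continuous Euler flows as limits of Navier-Stokes solutions that need not satisfy the energy inequality. Neither construction provides admissible competitors for our problem. Particular forced flows with anomalous dissipation are due to Bruè and De Lellis [5] and to Cheskidov and Peng [8], among others. Shnirelman studied the steering of planar Euler flows by forces that are small in $L^1(0,T;L^2)$ over long times [17], and the approximation of generalized flows by smooth ones with control of the action [16]. We need control of the acceleration in $L^2$ on a fixed time interval, with the exact constant.

Our flows consist of two streams that slide past each other in thin layers. The pressure can exchange momentum between the streams only across the layers. The new step, carried out in Section 4, is to cut and reconnect the layers so that the pressure supplies any force perpendicular to the relative velocity. This velocity can then be rotated at no cost, and fast rotation produces an arbitrary Reynolds stress.

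Several tools are borrowed. Two-scale expansions for ideal fluids appear in McLaughlin, Papanicolaou, and Pironneau [15] and in Cheverry [9], and multiphase equations in Brenier [3]. We use localized plane waves as in [10] and a version of Gromov's loop lemma [13]. The smoothing in Section 3 follows [18] and the forward averaging used by Armegioiu [2]. The duality argument is modeled on Brenier [4] and on [2], which treat the unforced Euler equations. Related sufficient criteria are the background method of Doering and Constantin [12] and the global optimality test of Ahmad Ali, Deckelnick, and Hinze [1].

In contrast to [19], we impose neither no-slip walls nor box constraints. Our construction controls the force in $L^2$ only, and it gives no rate of convergence.

**2. The optimal control problems.**

**2.1. Control of the Navier-Stokes equations.** Let $\mathbb T=\mathbb R/\mathbb Z$, $\Omega=\mathbb T^3$, and $Q=(0,T)\times\Omega$. We write $|\cdot|_2$ and $(\cdot,\cdot)_2$ for the norm and scalar product of $L^2(\Omega)$, and $\|\cdot\|_2$ for the norm of $L^2(Q)$. The space of solenoidal fields in $L^2(\Omega)^3$ is $H$, and $\mathbb P$ is the projection onto $H$. Smooth means $C^\infty$ up to $t=0$ and $t=T$.

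We fix $\gamma>0$, $y_T\in L^2(\Omega)^3$, $y_Q\in L^2(Q)^3$, and a smooth $y_0\in H$. Problem $(P_\nu)$ is to minimize

$$J(y,u)=\frac12|y(T)-y_T|_2^2+\frac12\|y-y_Q\|_2^2+\frac\gamma2\|u\|_2^2 \tag{2.1}$$

subject to

$$y_t-\nu\Delta y+y\cdot\nabla y+\nabla p=u,\qquad \operatorname{div}y=0,\qquad y(0)=y_0. \tag{2.2}$$

A pair $(y,u)$ is *admissible* if $u\in L^2(Q)^3$ and $y$ is a Leray-Hopf solution. That is, $y\in L^2(0,T;H^1)$ is weakly continuous in $H$, solves (2.2) weakly, and satisfies

$$\frac12|y(t)|_2^2+\nu\int_s^t|\nabla y|_2^2\le\frac12|y(s)|_2^2+\int_s^t(u,y)_2 \tag{2.3}$$

for $s=0$ and almost every $s$, and for all $t\ge s$. The infimum of $(P_\nu)$ is denoted by $j_\nu$.

**2.2. The limit problem.** Let $\mathcal K$ be the set of tuples $X=(v,f,v_T,R,W,S)$ with the following properties. First, $v\in L^2(0,T;H)$, $f\in L^2(Q)^3$, and $v_T\in H$. Second, $R$ is a finite measure on $\bar Q$ with values in the positive semidefinite symmetric matrices. Third, $W$ and $S$ are finite measures on $[0,T]$ such that

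$$\begin{pmatrix}K&W\\ W&S\end{pmatrix}\ge0,$$

where $K$ is the time marginal of $\operatorname{tr}R$. Here $v$ and $f$ represent the mean state and the mean control. The measures $R$, $S$, and $W$ represent the covariance of the state, the variance of the control, and their correlation. The second moments are

$$\hat R=v\otimes v+R,\quad \hat K=|v|_2^2\,dt+K,\quad \hat W=(f,v)_2\,dt+W,\quad \hat S=|f|_2^2\,dt+S.$$

A pair of *multipliers* consists of a solenoidal $\lambda\in C^1(\bar Q)^3$ and a nonnegative $\mu\in C^1[0,T]$. We set

$$\mathcal E_1(X;\lambda)=(y_0,\lambda(0))_2-(v_T,\lambda(T))_2+\int_Q(v\cdot\lambda_t+f\cdot\lambda)+\int\nabla\lambda:d\hat R,$$

$$\mathcal E_2(X;\mu)=\frac{\mu(T)}2|v_T|_2^2-\frac{\mu(0)}2|y_0|_2^2-\frac12\int\mu'\,d\hat K-\int\mu\,d\hat W .$$

The tuple $X$ is *feasible* if $\mathcal E_1(X;\lambda)=0$ and $\mathcal E_2(X;\mu)\le0$ for all multipliers. Problem $(P_0)$ is to minimize

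$$J_0(X)=\frac12|v_T-y_T|_2^2+\frac12\Big(\|v-y_Q\|_2^2+K([0,T])\Big)+\frac\gamma2\Big(\|f\|_2^2+S([0,T])\Big)$$

over the feasible tuples. Its infimum is $j_0$. We identify a pair $(y,u)$ with $(y,u,y(T),0,0,0)$, so that $J_0$ extends $J$.

**3. Properties of the limit problem.** Convex combinations and convergence in $\mathcal K$ always refer to the variables $(v,f,v_T,\hat R,\hat W,\hat S)$, with their weak and weak\* topologies.

**3.1. Convexity and compactness.**

**Lemma 3.1.** *The set $\mathcal K$ is convex. The functions $J_0$ and $\mathcal E_2(\cdot;\mu)$ are convex and lower semicontinuous, $\mathcal E_1(\cdot;\lambda)$ is affine and continuous, and the sublevel sets of $J_0$ are compact. If $\nu_n\to0$ and $(y_n,u_n)$ are admissible for $(P_{\nu_n})$ with bounded cost, then a subsequence converges to a feasible $X$.*

*Proof.* The positivity conditions say that

$$\int\phi\otimes\phi:d\hat R\ge\|v\cdot\phi\|_2^2,\qquad \int(a^2d\hat K+2ab\,d\hat W+b^2d\hat S)\ge\|av+bf\|_2^2$$

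for all continuous $\phi(t,x)$, $a(t)$, $b(t)$. These conditions are convex and closed. Apart from nonnegative multiples of $|v_T|_2^2$, the three functions are affine and continuous. A bound on $J_0$ bounds all variables, so the sublevel sets are compact and metrizable.

An admissible pair satisfies $\mathcal E_2\le0$ by (2.3), and $\mathcal E_1=-\nu\int_Qy\cdot\Delta\lambda$ for smooth $\lambda$. The last claim follows by passing to the limit and using density in $\lambda$. ∎

**Lemma 3.2.** *Let $X$ be feasible, and let $\sigma^2$, with $\sigma\ge0$, be the density of the absolutely continuous part of $S$. Then $K$ has a bounded density, and $W$ has a density with $|W|\le\sigma\sqrt K$. The field $v$ is weakly continuous with $v(0)=y_0$ and $v(T)=v_T$. With $E=\frac12(|v|_2^2+K)$, it holds in the sense of distributions that*

$$v_t+\operatorname{div}(v\otimes v+R)+\nabla p=f, \tag{3.1}$$

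$$E'\le(f,v)_2+\sigma\sqrt K,\qquad E(0+)\le\tfrac12|y_0|_2^2. \tag{3.2}$$

*Proof.* Taking $\mu(t)=\int_t^Tg$ with a continuous $g\ge0$ gives $\int g\,d\hat K\le C\int g\,dt$. Hence $\hat K$ has a bounded density. The claim on $W$ follows from $W(A)^2\le K(A)S(A)$ for Borel sets $A$. The condition on $\mathcal E_1$ gives (3.1) and the assertions on $v$.

By approximation, multipliers that are only Lipschitz in time are now allowed. Compactly supported $\mu$ and $\mu=(1-t/\tau)^+$ with $\tau\to0$ give (3.2). ∎

**3.2. Smooth approximation.**

**Definition 3.3** (Regular triple). *A smooth solution $(v,R,f)$ of (3.1) with $\operatorname{div}v=0$ and $v(0)=y_0$ is called regular if $R$ is positive definite for $t>0$ and is a constant multiple of $t^2I$ near $t=0$. Its growth rate is*

$$h(t)=\frac1{K(t)}\Big(\frac12K'(t)+\int_\Omega R:\nabla v\,dx\Big).$$

Notice that $h=1/t$ near $t=0$. Testing (3.1) by $v$ shows $E'=(f,v)_2+hK$.

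**Lemma 3.4.** *For every feasible $X$ there are regular triples such that $v_n\to v$ and $f_n\to f$ in $L^2(Q)^3$, $R_n\rightharpoonup^*R$, $v_n(T)\to v_T$ in $H$, $K_n(T)\to0$, and*

$$\limsup_n\int_0^TK_n\,(h_n^+)^2\,dt\le S([0,T]).$$

*Proof.* We modify $(v,f,R,\sigma)$ in three steps. Each changes the first three entries and $v(T)$ arbitrarily little in the stated topologies, and increases $\int\sigma^2$ arbitrarily little.

*Step 1.* Let $b>1$ be close to $1$, and let $\tau=T(1-1/b)$. For $t\ge\tau$ we use $(bv,b^2f,b^2R,b^2\sigma)$, evaluated at time $b(t-\tau)$. On $[0,\tau]$ we take $v=a(t)y_0$, $R=0$, $\sigma=0$, and $f=v_t+v\cdot\nabla v$. Here $a=1$ on $[0,\tau/2]$, and $a$ then rises linearly to $b$. Since $a'\le2b/T$, this force is bounded. Both (3.1) and (3.2) are preserved.

*Step 2.* With $N=|f|_2^2+\sigma^2$ we have

$$(f,v)_2+\sigma\sqrt K=\inf_{r>0}\Big\{rE+\frac N{2r}-\frac1{2r}|rv-f|_2^2\Big\}.$$

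The right-hand side is concave in $(v,f,E,N)$ and invariant under spatial translations. By Jensen's inequality, averaging $(v,f,\hat R,N)$ in space or time therefore preserves the differential inequality in (3.2). It also preserves (3.1), $R\ge0$, and $N\ge|f|_2^2$.

We first mollify in space. We then continue beyond $T$ by $v(t)=v(T)$, $R=0$, $\sigma=0$, $f=v\cdot\nabla v$. This is allowed because $E(T-)\ge\frac12|v(T)|_2^2$. Next we average over $(t,t+\eta)$ with a smooth kernel and small $\eta$, and add $\eta I$ to $R$. The triple is now smooth, $R>0$, and $\sqrt K h^+\le\sigma$.

*Step 3.* On $[0,\tau/4]$ the fields $v$ and $R$ are independent of time. Since $y_0$ is smooth, $v-y_0$ and $R$ are as small in $C^1$ there as we wish, with $\tau$ fixed. Fix smooth functions $\omega$ and $a$ on this interval, both equal to $1$ near $\tau/4$. We require $0\le\omega\le1$, $a>0$ for $t>0$, and $\omega=0$, $a=t$ near $t=0$. Replace $v$ and $R$ on this interval by

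$$y_0+\omega(v-y_0),\qquad a^2\Big((1-\omega)\frac K3I+\omega R\Big),$$

and adjust $f$ by (3.1), keeping the pressure. The change in $f$ is small. The new value of $\sqrt K|h|$ is bounded by a fixed multiple of the old $\sqrt K$, so it is small as well.

Finally, multiply $R$ by a smooth, positive, nonincreasing function of time that equals $1$ up to $T-\tau'$ and equals $\tau'$ at $T$. This increases neither $K$ nor $h$. It changes $f$ by a bounded amount on an interval of length $\tau'$, which we choose small. ∎

**4. Oscillating solutions of the state equation.** In this section, $v$ is a smooth solenoidal field with $v(0)=y_0$, and $w$ is a smooth field without zeros on $\bar Q$.

**4.1. Notations and preliminary results.** We set

$$D=\partial_t+v\cdot\nabla,\qquad B=Dw+w\cdot\nabla v,\qquad c=Dw-w\cdot\nabla v .$$

A *first integral* is a smooth function $\varphi$ on a relatively open subset of $\bar Q$ with $D\varphi=0$, $w\cdot\nabla\varphi=0$, and $\nabla\varphi\ne0$.

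A *profile* is a function $Z(t,x,s)$ on $\bar Q\times\mathbb T$. It describes the velocity $v+\theta w$, where $\theta=Z_s$. The associated acceleration is

$$\begin{aligned}\mathcal A(v,w,Z)&=\big(D+\theta w\cdot\nabla-\operatorname{div}(Zw)\,\partial_s\big)(v+\theta w)\\&=Dv+\theta B+\theta^2w\cdot\nabla w+\big(D\theta+\theta w\cdot\nabla\theta-\operatorname{div}(Zw)\theta_s\big)w.\end{aligned} \tag{4.1}$$

Derivatives in $t$ and $x$ are taken at fixed $s$. Notice that $\mathcal A$ depends on $w$ and $Z$ only through $Zw$.

**Definition 4.1** (Realizable pair). *Let $Y,U:\bar Q\times\mathbb T\to\mathbb R^3$ be continuous, apart from jumps at finitely many interior times. The pair $(Y,U)$ is called realizable if the following holds for every $\eta>0$. For all small $\nu$ there are smooth solutions $(y^\nu,u^\nu)$ of (2.2) and measurable maps $\Phi^\nu:\bar Q\to\mathbb T$ such that*

$$\int_\Omega g(x,\Phi^\nu(t,x))\,dx\to\int_\Omega\int_{\mathbb T}g\,ds\,dx \tag{4.2}$$

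*for all $t\in[0,T]$ and $g\in C(\Omega\times\mathbb T)$, and*

$$\limsup_{\nu\to0}\Big(\|y^\nu-Y(\cdot,\Phi^\nu)\|_2+\|u^\nu-U(\cdot,\Phi^\nu)\|_2+\big|(y^\nu-Y(\cdot,\Phi^\nu))(T)\big|_2\Big)\le\eta .$$

By (4.2), realizability passes to limits if $Y$ and $U$ converge in $L^2(Q\times\mathbb T)$ and $Y(T)$ converges in $L^2(\Omega\times\mathbb T)$. It is also preserved if the gradient of a smooth function of $(t,x)$ is added to $U$.

The next lemma involves a second periodic variable $\xi$, which enters $\mathcal A$ as a parameter. We put $\ell=\nu^{1/3}$. For a second length $\ell'$ we allow two choices: either $\ell'=\ell$, in which case we set $\Lambda=0$, or $\ell'=(\nu/\Lambda)^{1/2}$ with a fixed $\Lambda>0$.

**Lemma 4.2.** *Let $\varphi,\psi$ be first integrals, and let $b$ be a smooth field with $b\cdot\nabla\varphi=1$ and $b\cdot\nabla\psi=0$. Let $P(t,x,s,\xi)$ and $\beta(t,x,\xi)$ be smooth and periodic in $s$ and $\xi$. Assume that $\beta$ has mean zero in $\xi$, and let $\hat\beta$ be its primitive of mean zero. Define*

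$$y=v+\ell\operatorname{curl}(P\,w\times b)+\ell\ell'\operatorname{curl}\Big(\hat\beta\,\frac{b\times\nabla\psi}{|\nabla\psi|^2}\Big), \tag{4.3}$$

*where $s=\varphi/\ell$ and $\xi=\psi/\ell'$ are inserted before differentiation. Then, locally uniformly as $\nu\to0$, we have $y=v+P_sw+o(1)$ and*

$$y_t-\nu\Delta y+y\cdot\nabla y=\mathcal A(v,w,P)+\big(\beta P_{ss}-\Lambda|\nabla\psi|^2P_{s\xi\xi}\big)w+o(1). \tag{4.4}$$

*If $P$ is independent of $\xi$ and $\beta=0$, then $\psi$ is not needed.*

*Proof.* We have $\nabla\varphi\times(w\times b)=w$ and $\nabla\psi\times(w\times b)=0$. Hence

$$y=v+P_sw+\ell\big(\operatorname{curl}_x(Pw\times b)+\beta b\big)+\ell\ell'y_2,$$

where $\operatorname{curl}_x$ is taken at fixed $s,\xi$, and $y_2$ is a smooth function of $(t,x,\xi)$. The identity $\operatorname{curl}A\cdot\nabla\varphi=\operatorname{div}(A\times\nabla\varphi)$, and the same identity for $\psi$, give

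$$(\partial_t+y\cdot\nabla)\frac\varphi\ell=\beta-\operatorname{div}(Pw)+O(\ell'),\qquad(\partial_t+y\cdot\nabla)\frac\psi{\ell'}=O(\ell).$$

The chain rule now yields the inviscid terms of (4.4). The factors $\nu/\ell^2$, $\nu/(\ell\ell')$, and $\nu\ell/\ell'^2$ tend to zero, whereas $\nu/\ell'^2\to\Lambda$. This gives the viscous term. ∎

Shifts of the phase cost nothing. Indeed, let $P=\tilde P(t,x,s+j,\xi)$ with $j=j(t,x,\xi)$, and let $\beta=-Dj$ on the support of $P$. The two terms in (4.1) that contain $w\cdot\nabla j$ cancel, so

$$\mathcal A(v,w,P)+\beta P_{ss}w=\mathcal A(v,w,\tilde P)\big|_{s+j}. \tag{4.5}$$

No derivative of $j$ appears on the right.

**4.2. Gluing of layers.** In general there is no global first integral. We shall work under the following assumption.

**(L)** *There are finitely many disjoint compact sets $\Gamma_i\subset Q$ and first integrals $\varphi_i$, defined near $\Gamma_i$, such that $c=0$ outside $\bigcup\Gamma_i$. Moreover, finitely many times $t_k\in(0,T)$ are given whose slices $\{t_k\}\times\Omega$ meet no $\Gamma_i$.*

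**Lemma 4.3.** *Assume (L), and let $\pi_i$ be smooth functions supported in $\Gamma_i$. Let $Z$ vanish near $t=0$ and be smooth on the closed time slabs determined by the $t_k$. Suppose that $Z(t_k+)=\kappa_kZ(t_k-)$ with constants $0<\kappa_k\le1$. Then the pair*

$$Y=v+\theta w,\qquad U=\mathcal A(v,w,Z)-\theta\sum_i\pi_i\nabla\varphi_i$$

*is realizable.*

*Proof. Step 1: choice of phases.* We have $D(w\cdot\nabla\varphi)=c\cdot\nabla\varphi+w\cdot\nabla D\varphi$. Thus, near any point outside the $\Gamma_i$, there are two first integrals with independent gradients: take two independent local invariants of the spatial field $w(t,\cdot)$ and transport them by $v$.

Enlarge the $\Gamma_i$ to disjoint compact neighborhoods $\Gamma_i'$ that lie in the domains of the $\varphi_i$ and avoid the times $t_k$. The closure of their complement is covered by finitely many charts, each with two such first integrals defined near its closure.

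Divide $\bar Q$ by a fine rectangular grid that has the $t_k$ among its time levels. A box meeting $\Gamma_i'$ receives the phase $\varphi_i$. The other boxes are called free. The grid is taken so fine that the following holds.

- A box meeting $\Gamma_i'$ lies in the domain of $\varphi_i$. It touches neither a slice $t=t_k$ nor a box meeting another $\Gamma_j'$.
- Each free box lies in a chart. Its possible phases are the nontrivial linear combinations of the two first integrals of that chart.
- The gradient direction of every assigned or possible phase varies by less than $1/100$ on its box.

We treat the free boxes one after another. At the center of a box, the possible gradients fill the plane $w^\perp$. A box has at most eight neighbors across its faces. So we can choose a gradient line whose angle with that of each neighbor already treated is at least $\pi/20$. At every three-dimensional face, the two adjacent phases are then either identical or have independent gradients. The second alternative holds at all faces in the slices $t=t_k$.

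*Step 2: removal of edges.* Let $\Sigma$ be the union of the two-dimensional faces. It has codimension two. A logarithmic cut-off therefore gives smooth functions $0\le\zeta\le1$ that vanish near $\Sigma$, with $\|1-\zeta\|_{H^1(Q)}$ arbitrarily small. Replacing $Z$ by $\zeta Z$ changes $Y$ and $U$ by at most $C(|1-\zeta|+|\nabla_{t,x}\zeta|)$. The change of $Y(T)$ is small by the trace theorem. Hence we may assume that $Z$ vanishes near $\Sigma$.

Fix a smooth $\zeta_1$ that vanishes near $\Sigma\cup\{t=0\}$ and equals $1$ on the support of $Z$. For each interior face with different phases, let $n$ be the signed distance from its hyperplane, increasing with $t$ if the face lies in a time slice. The set $|n|\le4\tau$ over the face is called its collar. For small $\tau$, the collars are disjoint within $\operatorname{supp}\zeta_1$, and their lateral boundaries miss this support.

A partition of unity gives a smooth $b$ such that, on $\operatorname{supp}\zeta_1$, we have $b\cdot\nabla\varphi=1$ for the phase of each box and for both phases in each collar. Outside the collars we define

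$$y=v+\ell\operatorname{curl}\big(Z(t,x,\varphi/\ell)\,w\times b\big), \tag{4.6}$$

with the phase $\varphi$ of the box. We also use (4.6) in those parts of the collars that are not treated below. From now on, $C$ is independent of $\tau$ and of the parameters chosen after $\tau$.

*Step 3: change of phase.* In a collar, let $\varphi$ and $\varphi'$ be the phases for $n<0$ and $n>0$. We use (4.3) on $-4\tau\le n\le0$, with $\psi=\varphi'-\varphi$ and $\ell'=\ell$.

Choose a smooth periodic $0\le\chi\le1$ that equals $1$ near $\xi=1/2$ and satisfies $\int\chi^2\le\tau^2$. Choose a smooth, odd, periodic $g$ with $g(\xi)\equiv\xi$ modulo $1$ wherever $\chi\ne1$. Let $\omega\in C_c^\infty(-4\tau,0)$ equal $1$ on $[-3\tau,-\tau]$, with $0\le\omega\le1$ and $|\omega'|\le C/\tau$. Let $\varrho$ be smooth, with $\varrho=0$ for $n\le-3\tau$ and $\varrho=1$ for $n\ge-2\tau$. We set

$$P=\big(1-\omega(n)\chi(\xi)\big)Z(t,x,s+j),\qquad\beta=-\zeta_1(D\varrho)\,g(\xi),$$

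where $j=\varrho(n)g(\xi)$ for $n\le-\tau$ and $j=\xi$ for $n\ge-2\tau$. The two definitions of $P$ agree on the overlap, and $y$ agrees with (4.6) near both ends.

By (4.5), the right-hand side of (4.4) is bounded by $C(1+\chi(\psi/\ell)/\tau)+o(1)$. Since $\nabla\psi\ne0$, the values $\psi/\ell$ become equidistributed modulo $1$. The squared $L^2$-norm over this part of the collar is therefore at most $C\tau$ in the limit.

*Step 4: the jumps.* Consider a face in the slice $t=t_k$, so that $n=t-t_k$, and write $\kappa=\kappa_k$. We use (4.3) on $0\le n\le2\tau$. Now $\varphi$ is the phase on the later side, $\psi$ is again the difference of the two phases, and $\ell'=(\nu/\Lambda)^{1/2}$.

There is an odd, periodic, piecewise linear function that vanishes on a set of measure $\kappa$ and is uniformly distributed in $[-\frac12,\frac12]$ on the rest. Since $\theta$ has mean zero in $s$, a smooth odd approximation $g$ of this function satisfies

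$$\Big|\frac1\kappa\int_{\mathbb T}\theta(t,x,s+g(\xi))\,d\xi-\theta(t,x,s)\Big|\le\tau. \tag{4.7}$$

Let $0<\tau_1<\tau/2$. On $0\le n\le\tau_1$ we take

$$P=\kappa^{-1}Z(t,x,s+\varrho(n)g(\xi)),\qquad\beta=-\zeta_1\varrho'g,$$

where $\varrho$ now goes from $0$ to $1$ on $[0,\tau_1]$ and is constant near the ends. At $n=0$ this agrees with $Z(t_k-)$. By (4.5), all terms of (4.4) except the viscous one are bounded by $C$. The viscous term has a bound depending on $g$ and $\Lambda$, but not on $\tau_1$.

For $n\ge\tau_1$ we take $\beta=0$. Let $q$ solve $Dq=|\nabla\psi|^2$ with $q=0$ at $n=\tau_1$. Then $q\ge(n-\tau_1)/C$ and $|\nabla q|\le Cq$. Using the heat semigroup in $\xi$, define

$$P^*=e^{\Lambda q\,\partial_\xi^2}\big[\kappa^{-1}Z(t,x,s+g(\cdot))\big].$$

The operators $e^{r\partial_\xi^2}$ and $r\partial_\xi^2e^{r\partial_\xi^2}$ are bounded on $L^\infty(\mathbb T)$, uniformly in $r\ge0$. Hence

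$$P^*,\quad P^*_s,\quad P^*_{ss},\quad\nabla P^*,\quad\nabla P^*_s,\quad DP^*_s-\Lambda|\nabla\psi|^2P^*_{s\xi\xi}$$

are bounded by $C$. We take $P=P^*$ on $\tau_1\le n\le\tau$, and

$$P=(2-n/\tau)P^*+(n/\tau-1)Z\qquad\text{on }\tau\le n\le2\tau .$$

On the last interval $q\ge\tau/C$. By (4.7), we can fix $\Lambda$ so large, independently of $\tau_1$, that $|P_s^*-\theta|\le2\tau$ and $\Lambda|P^*_{s\xi\xi}|\le1$ there. Then (4.4) is bounded by $C+o(1)$ on $\tau_1\le n\le2\tau$. Finally, we choose $\tau_1$ so small that the viscous term on $[0,\tau_1]$ contributes at most $\tau$ to the squared $L^2$-norm.

*Step 5: conclusion.* The field $y$ is solenoidal, smooth in $x$, continuous and piecewise smooth in $t$, and $y(0)=y_0$. We define $u$ by (2.2) with

$$p=-\ell\sum_i\pi_iZ(t,x,\varphi_i/\ell),$$

and set $\Phi^\nu=\varphi/\ell$ modulo $1$ on each box. Then (4.2) holds because $\nabla\varphi\neq0$.

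Outside the collars, $y-Y(\cdot,\Phi^\nu)$ and $u-U(\cdot,\Phi^\nu)$ tend to zero uniformly by Lemma 4.2. The collars contribute at most $C\sqrt\tau$ to each of the three norms in Definition 4.1. For fixed $\nu$, we may approximate $y_t$ and $p$ in $L^2(0,T;C^3)$ by smooth functions, keeping $y$ solenoidal and $y(0)$ fixed. Since $\tau$ is arbitrary, the claim follows. ∎

**4.3. Forces that do no work.** Lemma 4.3 lets the pressure supply a force $\theta F$ if $F$ is parallel to the gradient of a first integral. This requires $F\cdot w=0$ and $F\cdot c=0$. The next two lemmas remove the second restriction and Assumption (L). A subscript on $D$, $B$, or $c$ refers to the perturbed fields.

**Lemma 4.4.** *Let $F$ be smooth with $F\cdot w=0$. For every small $\varepsilon>0$ there are smooth fields $v_1,w_1$, bounded in $C^1(\bar Q)$ independently of $\varepsilon$, with $\operatorname{div}v_1=0$, $v_1(0)=y_0$, and*

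$$|v_1-v|+|w_1-w|+|\nabla w_1-\nabla w|+|D_1v_1-Dv|\le\varepsilon. \tag{4.8}$$

*Moreover, there are finitely many disjoint closed boxes $I_i\times O_i$ filling $Q$ up to measure $\varepsilon$, unit vectors $n_i$, and numbers $m_i$, such that*

$$|n_i\cdot w_1|+|n_i\cdot c_1|+|F+B_1-B-m_in_i|\le\varepsilon\quad\text{on }I_i\times O_i. \tag{4.9}$$

*Proof.* Divide $Q$ into small boxes. In one of them, let $F^0,c^0,w^0$ be the values at the center. Put $\iota=1$ if $F^0\cdot c^0\le0$, and $\iota=-1$ otherwise. Since the dimension is three, there is a vector $G$ orthogonal to $w^0$ and to $c^0+\iota F^0$, with $|G|^2=|F^0\cdot c^0|$. Then

$$(F^0\pm G)\cdot w^0=0,\qquad(F^0\pm G)\cdot(c^0\pm\iota G)=0 .$$

So $F^0\pm G$ is a multiple of a unit vector $n_\pm$ that is orthogonal to $w^0$ and to $c^0\pm\iota G$.

Let $0\le\chi\le1$ be a cut-off, supported in the open box and equal to $1$ on most of it. Let $g$ be smooth and periodic with mean zero, $|g'|\le1$, and $g'=\pm1$ outside finitely many short intervals. Let $\hat g$ be a periodic primitive of $g$, and let $r>0$ be small.

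If $\iota=1$, we keep $v$ and set $w_1=w+r\chi g(t/r)G$. Both $B$ and $c$ change by $\chi g'G+O(r)$.

If $\iota=-1$, we keep $w$. Let $\phi$ solve $D\phi=0$ locally, with $\phi=x\cdot w^0/|w^0|^2$ at the time of the center, and set

$$v_1=v+r^2\operatorname{curl}\Big(\chi\,\hat g(\phi/r)\,\frac{G\times\nabla\phi}{|\nabla\phi|^2}\Big)=v+r\chi g(\phi/r)\tilde G+O(r^2).$$

Here $\tilde G$ is the projection of $G$ onto $(\nabla\phi)^\perp$. Then $B$ changes by $\chi g'\,(w\cdot\nabla\phi)\tilde G+O(r)$, and $c$ changes by the opposite amount, up to $O(r)$. At the center, $(w\cdot\nabla\phi)\tilde G=G$. Since $D\phi=0$, we also have $D_1v_1-Dv=O(r)$.

In both cases, (4.8) and the uniform $C^1$-bound hold for small $r$. Where $\chi=1$ and $g'=\pm1$, the pair $(F+B_1-B,c_1)$ is close to $(F^0\pm G,c^0\pm\iota G)$. The interiors of these two sets fill the box up to a small fraction. Exhausting them by closed boxes gives (4.9). ∎

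**Lemma 4.5.** *In the situation of Lemma 4.4, let $\delta=T/L$ with a sufficiently large integer $L$. Then there is a smooth $w_2$ with $|w_2-w_1|+|\nabla w_2-\nabla w_1|\le\varepsilon$ such that $(v_1,w_2)$ satisfies (L) with $t_k=k\delta$. For suitable smooth $\pi_i$ supported in $\Gamma_i$, it holds that*

$$\|B_2-B_1\|_2^2+\Big\|F+B_2-B-\sum_i\pi_i\nabla\varphi_i\Big\|_2^2\le C\sqrt\varepsilon, \tag{4.10}$$

*where $C$ is independent of $\varepsilon$ and $\delta$.*

*Proof.* We use a consequence of the method of characteristics. Let $e$ be a smooth spatial field without zeros, and let $n\perp e(x_0)$ be a unit vector. On a ball of small radius $r$ about $x_0$, there is a solution of

$$e\cdot\nabla\varphi=0,\qquad|\nabla\varphi-n|\le Cr. \tag{4.11}$$

It is obtained by prescribing $\varphi=n\cdot(x-x_0)$ on the plane through $x_0$ orthogonal to $e(x_0)$. The constant and the admissible radius depend only on $\min|e|$ and $\|e\|_{C^1}$. Higher derivatives of $\varphi$ are bounded in terms of those of $e$.

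Below, $C$ is independent of $\varepsilon$ and $\delta$, while the constants in $O(\delta)$ may depend on $\varepsilon$. After subdividing and shrinking the boxes, we may assume that the $O_i$ have diameter at most $\varepsilon$ and that the boxes fill $Q$ up to measure $2\varepsilon$. Fix cut-offs $0\le\chi_i\le1$, supported in the interior of $O_i$ and equal to $1$ outside a fraction $\varepsilon$ of $O_i$.

*Step 1: Lagrangian coordinates.* Consider an interval $[t_k,t_{k+1}]$, $0\le k<L$. Let $\Xi$ be the flow of $v_1$ starting at $t_k$. It differs from the identity by $O(\delta)$ in every spatial $C^m$-norm. To a field $e(t,\cdot)$ we associate the field $\tilde w$ with $\tilde w\circ\Xi=(\nabla\Xi)e$. Then

$$(D_1\tilde w-\tilde w\cdot\nabla v_1)\circ\Xi=(\nabla\Xi)e_t .$$

If $e\cdot\nabla\varphi=0$ for a time-independent $\varphi$ with $\nabla\varphi\ne0$, then $\varphi\circ\Xi^{-1}$ is a first integral for $(v_1,\tilde w)$.

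The field representing $w_1$ goes from $e^0=w_1(t_k)$ to $e^*=e^0+\delta c^0+O(\delta^2)$, where $c^0=c_1(t_k)$. We shall replace this path by a polygon.

*Step 2: the first edge.* Consider the indices $i$ with $[t_k,t_{k+1}]\subset I_i$. By (4.9) and (4.11), there are functions $\phi_i$ on $O_i$ with $e^0\cdot\nabla\phi_i=0$ and $|\nabla\phi_i-n_i|\le C\varepsilon$. Let $\Pi_i$ be the projection onto $(\nabla\phi_i)^\perp$, and define

$$e^1=e^0+\delta\sum_i\chi_i\Pi_ic^0,\qquad\rho_k=(e^*-e^1)/\delta .$$

The spatial derivatives of $\rho_k$ are bounded independently of $\delta$ and $k$. For small $\delta$ we have $|\rho_k|\le C$ everywhere, and $|\rho_k|\le C\varepsilon$ where one of these $\chi_i$ equals $1$. Hence

$$\sum_k\delta\,|\rho_k|_2^2\le C\varepsilon. \tag{4.12}$$

*Step 3: the remaining edges.* Cover $\Omega$ by $N$ balls so small that $Cr\le1/10$ in (4.11) for all fields $C^1$-close to $w_1(t_k)$. By the uniform $C^1$-bound, $N$ is independent of $\varepsilon$. Let $\omega_1,\dots,\omega_N$ be a subordinate partition of unity, and put $e^{j+1}=e^j+\delta\omega_j\rho_k$. Then $e^{N+1}=e^*$.

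On the $j$-th ball, choose $\psi_j,\psi_j'$ with $e^j\cdot\nabla\psi_j=0$ and $e^{j+1}\cdot\nabla\psi_j'=0$, whose gradients are within $1/5$ of an orthonormal pair. Let $\rho^j$ be the field in the span of these gradients with

$$\rho^j\cdot\nabla\psi_j=0,\qquad\rho^j\cdot\nabla\psi_j'=\rho_k\cdot\nabla\psi_j' .$$

Then $|\rho^j|\le C|\rho_k|$, and $e^{j+1/2}=e^j+\delta\omega_j\rho^j$ is orthogonal to both gradients. So $\psi_j$ is an invariant of all fields on the segment from $e^j$ to $e^{j+1/2}$. Likewise, $\psi_j'$ is an invariant on the segment from $e^{j+1/2}$ to $e^{j+1}$.

*Step 4: parametrization.* Let $e(t)$ run through $e^0,e^1,e^{3/2},\dots,e^{N+1}$ smoothly, resting briefly at every vertex. The first edge takes the time $(1-\sqrt\varepsilon)\delta$ and is traversed at nearly constant speed. Each other edge takes the time $\sqrt\varepsilon\delta/(2N)$, with $|e_t|\le C|\rho_k|/\sqrt\varepsilon$. Then

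$$\int_{t_k}^{t_{k+1}}|e_t-c^0|_2^2\,dt\le C\delta\big(\sqrt\varepsilon+|\rho_k|_2^2/\sqrt\varepsilon\big).$$

Let $w_2$ be the associated field. On both sides of $t_k$ it is the transport of $w_1(t_k)$ by the flow, so it is smooth. Moreover, $w_2-w_1$ and its spatial gradient are $O(\delta)$. By (4.12), $\|c_2-c_1\|_2^2\le C\sqrt\varepsilon$. Since

$$B_2-B_1=c_2-c_1+2(w_2-w_1)\cdot\nabla v_1,$$

the first term in (4.10) is bounded as claimed.

For each edge, take the product of its closed interval of motion with $\operatorname{supp}\chi_i$ or $\operatorname{supp}\omega_j$, respectively. The images of these sets under $\Xi$ are the sets in (L). On a set belonging to a first edge, let $\pi$ be $m_i$ times a cut-off that equals $1$ outside a fraction $C\sqrt\varepsilon$ of $[t_k,t_{k+1}]\times O_i$. On the other sets let $\pi=0$. The bound for the second term now follows from (4.9). ∎

**Theorem 4.6.** *Let $Z$ be a smooth profile with $Z=0$ at $t=0$. Let $F$ be smooth with $F\cdot w=0$, and let $d\ge0$ be a smooth function of time. Then the pair*

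$$Y=v+\theta w,\qquad U=\mathcal A(v,w,Z)-\theta F+d\,\theta w$$

*is realizable.*

*Proof.* Since $Z=O(t)$, cutting $Z$ off near $t=0$ changes $U$ by a bounded amount on a short interval. So we may assume that $Z$ vanishes near $t=0$.

Take $v_1,w_2$ from Lemma 4.5, and put $Z_2=\exp\big(\int_{t_k}^td\big)Z$ between $t_k$ and $t_{k+1}$. This profile has jumps of the kind allowed in Lemma 4.3. By (4.1), (4.8), and the $L^2$-bound on $B_2$,

$$\mathcal A(v_1,w_2,Z_2)=\mathcal A(v,w,Z)+\theta(B_2-B)+d\,\theta w+O(\varepsilon+\delta)$$

in $L^2(Q\times\mathbb T)$, with a constant independent of $\varepsilon$ and $\delta$. By (4.10), the realizable pairs given by Lemma 4.3 converge to $(Y,U)$ as $\varepsilon,\delta\to0$. Their first components converge uniformly, so the claim follows. ∎

**5. Passage to the limit.**

**5.1. Recovery of feasible tuples.** The mean over a periodic variable $\tau$ is denoted by $\langle\cdot\rangle$. The following is a version of the loop lemma of [13].

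**Lemma 5.1.** *Let $A$ be a smooth field of positive definite symmetric matrices of trace one on $\bar Q$. For every smooth vector field $\bar e$ with sufficiently small supremum, there is a smooth $e:\bar Q\times\mathbb T\to\mathbb S^2$ with $\langle e\rangle=\bar e$ and $\langle e\otimes e\rangle=A$.*

*Proof.* We work in the affine space of pairs of a vector and a symmetric matrix of trace one. Each $(0,A(t,x))$ is interior to the convex hull of the points $(e,e\otimes e)$ with $|e|=1$. Otherwise there would be $(b,M)\ne0$, with $M$ symmetric, such that $b\cdot e+e\cdot Me\ge0$ on $\mathbb S^2$ and $M:A\le0$. Adding the inequalities for $\pm e$ gives $M\ge0$. Hence $M=0$, and then $b=0$.

By compactness, finitely many points of the sphere suffice for all $(t,x)$. Let $\omega$ be a smooth closed curve on $\mathbb S^2$ through them. The means of $(\omega,\omega\otimes\omega)$ with respect to smooth positive probability densities form a convex dense subset of the convex hull of this curve. They therefore include its interior.

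Locally the density can be chosen as an affine function of the prescribed mean, using a surrounding simplex. A partition of unity gives a smooth global choice. Reparametrizing $\omega$ by the inverse of the primitive of this density yields $e$. ∎

**Theorem 5.2.** *For every feasible $X$ and all small $\nu$ there are smooth solutions $(y^\nu,u^\nu)$ of (2.2) with the following properties. As $\nu\to0$, we have $y^\nu\rightharpoonup v$ and $u^\nu\rightharpoonup f$ in $L^2(Q)^3$, $y^\nu\otimes y^\nu\rightharpoonup^*\hat R$, $y^\nu(T)\to v_T$ in $H$, and*

$$\limsup_{\nu\to0}\|u^\nu\|_2^2\le\|f\|_2^2+S([0,T]). \tag{5.1}$$

*In particular, $\limsup_{\nu\to0}J(y^\nu,u^\nu)\le J_0(X)$.*

*Proof.* We first treat a regular triple $(v,R,f)$ with growth rate $h$. Put $k=\operatorname{tr}R$.

*Step 1: averaged equations.* By the definition of $h$, the function $2hk-Dk-2R:\nabla v$ has spatial mean zero. It vanishes near $t=0$. Solving a Poisson equation, we find a smooth $V$, vanishing near $t=0$, with

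$$Dk+\operatorname{div}(kV)+2R:\nabla v=2hk. \tag{5.2}$$

Let $\rho>0$ solve $D\rho+\operatorname{div}(\rho V)=0$ with $\rho(0)=1$. For small $\varepsilon>0$ define the smooth functions

$$\alpha=\varepsilon\rho,\qquad m=\alpha(1-\alpha),\qquad a=(k/m)^{1/2}.$$

Here $\alpha$ will be the volume fraction of one stream, and $ae$ the relative velocity of the streams. The field $V/((1-\alpha)a)$ is smooth and of size $O(\sqrt\varepsilon)$. Lemma 5.1 provides $e(t,x,\tau)$ with

$$\langle e\rangle=\frac V{(1-\alpha)a},\qquad\langle e\otimes e\rangle=\frac Rk .$$

Consider the expressions

$$\begin{aligned}N_1&=D\alpha+\operatorname{div}(mae),\\N_2&=Dv+\operatorname{div}(ma^2e\otimes e),\\N_3&=Da+a\,e\otimes e:\nabla v+(1-2\alpha)a\,e\cdot\nabla a-a^2e\cdot\nabla\alpha .\end{aligned}$$

None contains a time derivative of $e$. We have $\langle N_1\rangle=0$ and $\langle N_2\rangle=f-\nabla p$. Further, $\langle N_3\rangle=ah_\varepsilon$, where by (5.2)

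$$h_\varepsilon=\frac12(D+V\cdot\nabla)(\log k-\log\rho)+\frac{R:\nabla v}k+O(\varepsilon)=h+O(\varepsilon).$$

The error is uniform, and it vanishes near $t=0$.

*Step 2: fast rotation.* Keep $\varepsilon$ fixed. Let $\alpha_1,v_1,a_1$ be the periodic primitives in $\tau$, vanishing at $\tau=0$, of

$$\langle N_1\rangle-N_1,\qquad\mathbb P(\langle N_2\rangle-N_2),\qquad\langle N_3\rangle-N_3 .$$

With $\tau=t/\delta$, set $\alpha^\delta=\alpha+\delta\alpha_1$, $v^\delta=v+\delta v_1$, $a^\delta=a+\delta a_1$, and $e^\delta=e$. Then $v^\delta$ is solenoidal, $v^\delta(0)=y_0$, and $a^\delta(0)=0$. The expressions formed with these fields satisfy

$$N_1^\delta=O(\delta),\qquad N_2^\delta=f-\nabla p^\delta+O(\delta),\qquad N_3^\delta=ah_\varepsilon+O(\delta), \tag{5.3}$$

with a smooth $p^\delta$ whose spatial gradient is bounded uniformly in $\delta$. All first derivatives of the four fields are uniformly bounded, except $\partial_te^\delta$.

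*Step 3: the profile.* In this step we omit the superscript $\delta$. Extend $\min(s,\alpha)-\alpha s$ periodically from $s\in[0,1]$. Let $z(\alpha,s)$ be its mollification in $s$ by an even kernel supported in $(-\delta,\delta)$, and put $\vartheta=z_s$. We choose

$$w=e,\qquad Z=a\,z(\alpha,s),\qquad F=(I-e\otimes e)\big(De+e\cdot\nabla v+(1-2\alpha)a\,e\cdot\nabla e\big).$$

Thus $\theta=a\vartheta$. With $\tilde w=ae$, formula (4.1) reads

$$\mathcal A=Dv+\vartheta(D\tilde w+\tilde w\cdot\nabla v)+\vartheta^2\tilde w\cdot\nabla\tilde w+\mathcal T\tilde w,$$

$$\mathcal T=\vartheta_\alpha(D\alpha+\vartheta\tilde w\cdot\nabla\alpha)-(z\operatorname{div}\tilde w+z_\alpha\tilde w\cdot\nabla\alpha)\vartheta_s .$$

Outside the two strips $|s|\le\delta$ and $|s-\alpha|\le\delta$, we have $\vartheta\in\{1-\alpha,-\alpha\}$. There $\vartheta_s=0$, $\vartheta_\alpha=-1$, and $\vartheta^2=m+(1-2\alpha)\vartheta$. Substitution gives

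$$\mathcal A-\theta F=N_2-N_1\tilde w+\vartheta N_3e. \tag{5.4}$$

In the strips, $\mathcal A-\theta F$ is bounded uniformly in $\delta$. Indeed, the large term $\theta De$ is cancelled by $\theta F$, since $De\perp e$. It remains to bound $\mathcal T$, and we know $\vartheta_s=O(1/\delta)$. In the first strip, $\vartheta_\alpha=-1$ and $z,z_\alpha=O(\delta)$. In the second,

$$\vartheta_\alpha=-\vartheta_s-1,\qquad z=m+O(\delta),\qquad z_\alpha=1-2\alpha-\vartheta+O(\delta).$$

This gives $\mathcal T=-\vartheta_s(N_1+O(\delta))+O(1)$, which is bounded by (5.3).

*Step 4: conclusion.* Choose a smooth $d$ with $h^-\le d\le h^-+\varepsilon$, where $h^-=\max(-h,0)$. We apply Theorem 4.6 and add $\nabla p^\delta$ to the force. By (5.3) and (5.4), we obtain realizable pairs

$$Y^\delta=v+a\vartheta e^\delta+O(\delta),\qquad U^\delta=f+(h_\varepsilon+d)\,a\vartheta e^\delta+O(\sqrt\delta).$$

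The first error is uniform, and the second is measured in $L^2(Q\times\mathbb T)$.

We have $\int\vartheta\,ds=0$ and $a^2\int\vartheta^2ds=k+O(\delta)$. Moreover, $k\,e^\delta\otimes e^\delta\rightharpoonup^*R$. So, as $\delta\to0$, the $s$-means of $Y^\delta$, $U^\delta$, and $Y^\delta\otimes Y^\delta$ tend weakly to $v$, $f$, and $v\otimes v+R$. Also,

$$\|Y^\delta(T)-v(T)\|^2_{L^2(\Omega\times\mathbb T)}\to K(T),\qquad\|U^\delta\|^2_{L^2(Q\times\mathbb T)}\to\|f\|_2^2+\int_Qk(h_\varepsilon+d)^2 .$$

The last integral tends to $\int K(h^+)^2dt$ as $\varepsilon\to0$. By Definition 4.1, smooth solutions of (2.2) reproduce these quantities to any accuracy for all sufficiently small $\nu$. Lemma 3.4 and a diagonal argument complete the proof. ∎

**5.2. Convergence of the optimal control problems.**

**Theorem 5.3.** *Under the assumptions of Section 2.1, the convex problem $(P_0)$ has a solution, and*

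$$\lim_{\nu\to0}j_\nu=j_0 .$$

*The limit is the same if only smooth pairs are admitted in $(P_\nu)$. If $\nu_n\to0$ and $(y_n,u_n)$ are admissible with $J(y_n,u_n)-j_{\nu_n}\to0$, then this sequence is relatively compact in $\mathcal K$, and its accumulation points solve $(P_0)$. All solutions of $(P_0)$ have the same $v_T$, and $y_n(T)\to v_T$ strongly in $H$.*

*Proof.* The pair $(y_0,y_0\cdot\nabla y_0)$ is feasible. Lemma 3.1 gives a solution of $(P_0)$ and the inequality $\liminf j_\nu\ge j_0$. Theorem 5.2 gives $\limsup j_\nu\le j_0$, using only smooth pairs. The claim on accumulation points follows from Lemma 3.1.

The function $J_0$ is the sum of $\frac12|v_T-y_T|_2^2$ and a continuous affine function. Hence $v_T$ is unique. For the same reason $|y_n(T)-y_T|_2\to|v_T-y_T|_2$, which turns weak into strong convergence. ∎

**6. Optimality conditions.**

**6.1. Local and global optimality.** Let $X^*$ solve $(P_0)$, and let $\bar X$ be feasible with $f=\bar u$ and $S=0$. Put $X_r=(1-r)\bar X+rX^*$. The quantity $\|f-\bar u\|_2^2+S([0,T])$ is affine on $\mathcal K$ and vanishes at $\bar X$. Theorem 5.2, applied to $X_r$, therefore gives admissible pairs with

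$$\limsup_{\nu\to0}\|u_r^\nu-\bar u\|_2^2\le Cr,\qquad\limsup_{\nu\to0}J(y_r^\nu,u_r^\nu)\le(1-r)J_0(\bar X)+rj_0. \tag{6.1}$$

**Theorem 6.1.** *Let $\nu_n\to0$, and let $(y_n,u_n)$ be admissible for $(P_{\nu_n})$ with $u_n\to\bar u$ in $L^2(Q)^3$. Suppose that there is $\rho>0$ such that $(y_n,u_n)$ minimizes $J$ among the admissible pairs with $\|u-u_n\|_2\le\rho$, for every $n$. Then $J(y_n,u_n)-j_{\nu_n}\to0$.*

*Proof.* The costs are bounded by (2.3). Take any subsequence along which they converge to a number $j$ and the pairs converge to a feasible $\bar X$. Then $j_0\le J_0(\bar X)\le j$, and strong convergence of the controls gives $S=0$. For small $r>0$, the pairs in (6.1) are eventually competitors. Hence $j\le(1-r)j+rj_0$, so $j=j_0$. ∎

**6.2. The Lagrange function.** We define

$$\mathcal L(X;\lambda,\mu)=J_0(X)+\mathcal E_1(X;\lambda)+\mathcal E_2(X;\mu),$$

and write $\mathcal L(v,f,v_T;\lambda,\mu)$ if $R$, $W$, and $S$ vanish. For $\mu=0$ this is the inviscid form of the usual Lagrange function. It is quadratic, and its second derivative in the direction $(z,g,z_T)$ is

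$$(1+\mu(T))|z_T|_2^2+\frac1\gamma\|\gamma g-\mu z\|_2^2+\int_Qz\cdot\mathcal Hz, \tag{6.2}$$

where

$$\mathcal H=\mathcal H(\lambda,\mu)=\Big(1-\mu'-\frac{\mu^2}\gamma\Big)I+\nabla\lambda+\nabla\lambda^T .$$

Let $\Psi(\lambda,\mu)$ be the infimum of $\mathcal L(v,f,v_T;\lambda,\mu)$ over $L^2(0,T;H)\times L^2(Q)^3\times H$. If $\mathcal H\ge0$, this is a convex quadratic problem without a state equation.

**Theorem 6.2.** *It holds that*

$$\lim_{\nu\to0}j_\nu=\sup\big\{\Psi(\lambda,\mu):\ (\lambda,\mu)\text{ multipliers with }\mathcal H(\lambda,\mu)\ge0\text{ on }\bar Q\big\}.$$

*Proof.* Collecting terms, we find

$$\mathcal L(X;\lambda,\mu)=\mathcal L(v,f,v_T;\lambda,\mu)+\frac12\int\mathcal H:dR+\frac1{2\gamma}\int(\mu^2dK-2\gamma\mu\,dW+\gamma^2dS). \tag{6.3}$$

The last integral is nonnegative, and it vanishes for $W=\mu K/\gamma$ and $S=\mu^2K/\gamma^2$. So $\inf_{\mathcal K}\mathcal L$ equals $\Psi$ if $\mathcal H\ge0$, and equals $-\infty$ otherwise. Since $\mathcal L\le J_0$ on feasible tuples, the supremum is at most $j_0$.

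Let $j<j_0$. The compact set $\{J_0\le j\}$ contains no feasible tuple. All constraints are closed, so finitely many of them already exclude this set. Write these as $G_i\le0$, where each $G_i$ is some $\mathcal E_1(\cdot;\lambda)$ or $\mathcal E_2(\cdot;\mu)$. The function

$$\phi(r)=\inf\{J_0(X):X\in\mathcal K,\ G_i(X)\le r_i\text{ for all }i\}$$

is convex, nonnegative, and nonincreasing in each variable. By Lemma 3.1 it is lower semicontinuous, and $j<\phi(0)\le j_0$.

Hence $\phi$ has an affine minorant $j-\sum a_ir_i$ with $a_i\ge0$. This means $J_0+\sum a_iG_i\ge j$ on $\mathcal K$. The left-hand side is $\mathcal L(\cdot;\lambda,\mu)$ for a pair of multipliers. So the supremum equals $j_0$, and Theorem 5.3 gives the claim. ∎

**6.3. A necessary and sufficient second-order condition.** Let $(\bar y,\bar u)$ be a smooth solution of (2.2) with $\nu=0$. We call it a *smooth stationary point* if there is a smooth solenoidal adjoint state $\bar\lambda$ with

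$$\gamma\bar u+\bar\lambda=0,\qquad-\bar\lambda_t=\mathbb P\big((\nabla\bar\lambda+\nabla\bar\lambda^T)\bar y+\bar y-y_Q\big),\qquad\bar\lambda(T)=\bar y(T)-\mathbb Py_T .$$

These equations say that $\mathcal L(\cdot;\bar\lambda,0)$ is stationary at $(\bar y,\bar u,\bar y(T))$. Define

$$M(t,\mu)=\max_{x\in\Omega,\ |e|=1}\ -2\,e\otimes e:\nabla(\bar\lambda+\mu\bar y)(t,x).$$

This function is continuous and Lipschitz in $\mu$. It is nonnegative because the fields are solenoidal. Our condition is:

**(SOC)** *The equation*

$$\mu'=1-\frac{\mu^2}\gamma-M(t,\mu) \tag{6.4}$$

*has a nonnegative solution on $(0,T]$.*

The solution may be unbounded at $t=0$. Along it, $\mathcal H(\bar\lambda+\mu\bar y,\mu)\ge0$. Thus (SOC) makes the second derivative (6.2) nonnegative pointwise, without reference to a linearized equation.

**Theorem 6.3.** *For a smooth stationary point $(\bar y,\bar u)$, the following are equivalent.*

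*(a) There is $\rho>0$ such that*

$$\liminf_{\nu\to0}\ \inf\{J(y,u):(y,u)\text{ admissible for }(P_\nu),\ \|u-\bar u\|_2\le\rho\}\ge J(\bar y,\bar u).$$

*(b) $\lim_{\nu\to0}j_\nu=J(\bar y,\bar u)$.*

*(c) Condition (SOC) is satisfied.*

*Proof.* Put $\bar J=J(\bar y,\bar u)$. The pair is feasible for $(P_0)$, so $j_0\le\bar J$. Clearly (b) implies (a). If (a) holds, then (6.1) gives $\bar J\le(1-r)\bar J+rj_0$ for small $r>0$, which is (b).

*(c) implies (b).* Let $X$ be feasible, and put $z=v-\bar y$, $g=f-\bar u$, and $\mathcal R(t)=|z|_2^2+K$. The Euler equations for $\bar y$ give, for every Lipschitz $\mu\ge0$,

$$\begin{aligned}0\ge\mathcal E_1(X;\mu\bar y)+\mathcal E_2(X;\mu)={}&\frac{\mu(T)}2|z(T)|_2^2-\int_0^T\Big(\frac{\mu'}2\mathcal R+\mu\big((g,z)_2+W\big)\Big)dt\\&+\int\mu\nabla\bar y:d(z\otimes z+R).\end{aligned} \tag{6.5}$$

Hence $\mathcal R(0+)=0$ and $\mathcal R'\le C\mathcal R+2(|g|_2^2+\sigma^2)^{1/2}\sqrt{\mathcal R}$. Gronwall's lemma yields

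$$\mathcal R(t)\le Ct\int_0^t(|g|_2^2+\sigma^2)=o(t)\qquad\text{as }t\to0 .$$

The identity in (6.5) does not use feasibility, and its right-hand side has no term linear in $(z,g,z(T))$. So $\mathcal L(\cdot;\bar\lambda+\mu\bar y,\mu)$ is stationary at the reference pair, with value $\bar J$, for every $\mu$. By (6.2) and (6.3),

$$J_0(X)\ge\bar J+\frac12\int\mathcal H(\bar\lambda+\mu\bar y,\mu):d(z\otimes z+R). \tag{6.6}$$

Let $\mu$ be the solution in (SOC). Comparison gives $\mu\le\gamma/t+\sqrt\gamma$. We insert $\mu(\max(t,\tau))$ into (6.6). Then $\mathcal H\ge0$ for $t>\tau$, and $\mathcal H\ge-C\tau^{-2}I$ for $t<\tau$. Therefore

$$J_0(X)\ge\bar J-C\tau^{-2}\int_0^\tau\mathcal R\,dt .$$

Letting $\tau\to0$ proves $j_0\ge\bar J$.

*(b) implies (c).* By Theorem 6.2 there are multipliers with $\mathcal H(\lambda_n,\mu_n)\ge0$ and $\Psi(\lambda_n,\mu_n)\to\bar J$. The reference pair satisfies the energy equality, so $\mathcal L$ takes the value $\bar J$ there. Minimizing over $f$ alone gives

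$$\Psi(\lambda_n,\mu_n)\le\bar J-\frac1{2\gamma}\|r_n\|_2^2,\qquad r_n=\lambda_n-\bar\lambda-\mu_n\bar y .$$

Thus $r_n\to0$ in $L^2(Q)^3$. We mollify the inequality $\mathcal H\ge0$ in space, at a scale $\varepsilon_n\to0$ with $\varepsilon_n^{-5/2}\|r_n\|_2\to0$. The result is

$$\mu_n'\le1-\frac{\mu_n^2}\gamma-M(t,\mu_n)+g_n(1+\mu_n), \tag{6.7}$$

where $g_n=C(\varepsilon_n+\varepsilon_n^{-5/2}|r_n|_2)\to0$ in $L^2(0,T)$. In particular,

$$\mu_n'\le1+g_n+\frac\gamma2g_n^2-\frac{\mu_n^2}{2\gamma}.$$

The first three terms are bounded in $L^1(0,T)$, so $\mu_n(t)\le C_1/t$ with $C_1$ independent of $n$.

Extend the right-hand side of (6.4) to $\mu<0$ by its value at $\mu=0$. Let $\mu^\tau$ be the solution on $[\tau,T]$ with $\mu^\tau(\tau)=C_1/\tau$. By (6.7) and Gronwall's lemma, $(\mu_n-\mu^\tau)^+\to0$ uniformly on $[\tau,T]$. Since $\mu_n\ge0$, we obtain

$$0\le\mu^\tau(t)\le\frac\gamma{t-\tau}+\sqrt\gamma .$$

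As $\tau\to0$, a subsequence converges locally uniformly on $(0,T]$ to a nonnegative solution of (6.4). ∎

**6.4. An example.** We consider the braking of a shear flow. Let $\gamma=1$, $y_Q=0$, $y_T=0$, and

$$y_0=\Big(\frac A{2\pi}\sin2\pi x_3,\,0,\,0\Big),\qquad A>0 .$$

For every pair $(y,u)$,

$$J(y,u)=\frac12|y_0|_2^2+\frac12\|u+y\|_2^2-\mathcal D,\qquad\mathcal D=\frac12|y_0|_2^2+\int_0^T(u,y)_2\,dt-\frac12|y(T)|_2^2. \tag{6.8}$$

The loss of energy $\mathcal D$ vanishes for smooth Euler flows. Among them, the pair $\bar y=e^{-t}y_0$, $\bar u=-\bar y$ is therefore globally optimal. It is a smooth stationary point with $\bar\lambda=\bar y$.

The classical second variation is $\|g+z\|_2^2$, where $z$ solves the linearized Euler equations with force $g$ and $z(0)=0$. Gronwall's lemma gives $\|z\|_2\le C\|g+z\|_2$. So the inviscid analogue of the coercivity condition in [19] holds for every $A$.

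Here $M(t,\mu)=Ae^{-t}(1+\mu)$ for $\mu\ge0$. The substitution $q=1/(1+\mu)$ turns (6.4) into $q'=1-(2-Ae^{-t})q$. The smallest positive solution on $(0,T]$ starts from $q(0)=0$. Hence (SOC) holds if and only if

$$\int_0^t\exp\big(A(e^{-s}-e^{-t})-2(t-s)\big)\,ds\le1\qquad\text{for all }t\le T .$$

The integral increases to infinity with $A$, and it is at most $1-e^{-t}$ for $A\le1$. The condition is thus $A\le A_*(T)$, with a threshold $1<A_*(T)<\infty$.

For $A\le A_*(T)$, Theorem 6.3 shows that laminar braking is asymptotically optimal among all Leray-Hopf solutions. For $A>A_*(T)$, it is beaten asymptotically in every $L^2$-neighborhood of $\bar u$, and $j_0<\frac12|y_0|_2^2$. By (6.8), every asymptotically optimal family then satisfies

$$\liminf_{\nu\to0}\mathcal D\ge\tfrac12|y_0|_2^2-j_0>0 .$$
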